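\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{error}

\title{Learning Halfspaces By Simplex Bisection:\\ A One-Step Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{ABSTRACT}
Kelner's Version Space Minimizer learns a homogeneous halfspace in $\mathbb{R}^n$ to error $\epsilon$, under the uniform distribution, from $O(n(\log n+\log 1/\epsilon))$ membership queries. Its analysis rests on Kearfott's theorem about repeated bisection of a simplex. We give a short, self-contained proof that does not need that theorem. For each vertex of the simplex take the distance to the farthest point of the simplex, and multiply these $n$ distances. Every bisection multiplies this product by at most $\sqrt3/2$, and the $n$-th root of the product is within a factor $2$ of the diameter.

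\section{INTRODUCTION}
A learner with \textbf{membership queries} constructs the points whose labels it wants to see. Kelner \cite{Kelner} proposed such a learner for homogeneous halfspaces. It encloses the unknown normal vector in a simplex, and spends one label to cut the simplex in two through the midpoint of a longest edge. The main theorem of \cite{Kelner} says that on every run, $O(n(\log n+\log 1/\epsilon))$ labels bring the error down to $\epsilon$.

The substance of the theorem is that the simplex shrinks quickly in all directions, and \cite{Kelner} imports this fact from \cite{Kearfott}. The diameter is awkward to follow directly, since it can stay unchanged for many rounds. The volume halves in every round, but a simplex of small volume may still be long. We use a quantity that falls in every round and also controls the diameter.

The contributions of this note are:
\begin{enumerate}
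\item A product of $n$ distances that takes the place of volume in the usual analysis of cutting-plane methods. A single bisection lowers one factor and raises none (Lemma \ref{step}), so the proof never has to relate different rounds.
\item A complete proof of the theorem of \cite{Kelner} for the same algorithm, with explicit constants. It allows any choice among longest edges, any label for a query on the decision boundary, and has no ``small enough'' assumption.
\end{enumerate}

\section{RELATED WORKS}

\subsection*{ACTIVE LEARNING OF HALFSPACES}
Label bounds logarithmic in $1/\epsilon$ are known for selective sampling under the uniform distribution \cite{DKM,BBZ}. With membership queries, \cite{AGZ} approximates the version space by an ellipsoid, and \cite{HKLM} obtains nearly optimal bounds for arbitrary distributions. The order $n\log(n/\epsilon)$ can also be reached by the folklore method of binary searching each weight against the largest one. These results concern other learners, and do not imply the theorem of \cite{Kelner}, which is about the Version Space Minimizer.

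The algorithm and the reduction to a diameter bound are due to \cite{Kelner}. Our Lemmas \ref{inside} and \ref{angle} are condensed forms of that reduction, and we prove them in full.

\subsection*{SIMPLEX BISECTION METHOD}
Kearfott \cite{Kearfott} proved that $p$ longest-edge bisections multiply the diameter of an $m$-dimensional simplex by at most $(\sqrt3/2)^{\lfloor p/m\rfloor}$. See \cite{KorotovHistory} for the history, including work of Horst and a later bound of Stynes with the same rate.

The shortest earlier proof that we know is the textbook one; see \cite[Chapter IV]{HT}. It cuts the run into blocks and colors the vertices of each block old or new. It shows by counting that some bisected edge has a new endpoint, traces this endpoint back to the round that created it, and bounds the edge by the length of a median. We keep the median inequality, which is the classical source of the constant $\sqrt3/2$. The product makes the blocks, the coloring, the counting and the tracing unnecessary. We are not aware of an earlier use of this product.

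Volume itself cannot play this role for general simplices. From dimension three on, longest-edge bisection can produce arbitrarily flat simplices \cite{Korotov,AKS}.

\section{PRELIMINARIES AND NOTATION}
We write $\|\cdot\|$ for the Euclidean norm, $\bm e_1,\dots,\bm e_n$ for the standard basis, and $D^{L1}$, $D^{L2}$ for the L1 and L2 unit spheres of $\mathbb{R}^n$. The target halfspace has normal $\bm w^*\in D^{L1}$. Querying $\bm x\in D^{L2}$ returns a label $y\in\{-1,1\}$ with $y(\bm w^*\cdot\bm x)\ge0$.

For $\bm u\neq\bm 0$, let $\err(\bm u)$ be the probability that $\bm u\cdot\bm x$ and $\bm w^*\cdot\bm x$ differ in sign when $\bm x$ is uniform on $D^{L2}$. By rotational symmetry, $\err(\bm u)=\theta/\pi$, where $\theta$ is the angle between $\bm u$ and $\bm w^*$.

Our simplices have $n$ vertices, $S=\conv\{\bm a_1,\dots,\bm a_n\}$. Since the norm is convex, the diameter $d(S)$ is the length of a longest edge. Define
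\[
r_k(S)=\max_{\bm x\in S}\|\bm x-\bm a_k\|,
\qquad
\Phi(S)=\prod_{k=1}^n r_k(S).
\]
The ball of radius $r_k(S)$ around $\bm a_k$ contains $S$, so $d(S)/2\le r_k(S)\le d(S)$. Hence, whatever the shape of $S$,
\begin{equation}\label{compare}
\bigl(d(S)/2\bigr)^n\le\Phi(S)\le d(S)^n .
\end{equation}

\section{ALGORITHM}
Here is the algorithm of \cite{Kelner}, with $S$ denoting the convex hull of the current vertices.

\medskip
\begin{algorithm}[H]
\KwIn{error bound $\epsilon$}
For $k=1,\dots,n$, query $\bm e_k$, receive $y_k$, and set $\bm a_k=y_k\bm e_k$\;
\While{$d(S)>\frac{\pi\epsilon}{2\sqrt n}$}{
Take a longest edge $\bm a_i\bm a_j$ of $S$, and let $\bm m=\frac12(\bm a_i+\bm a_j)$\;
Query a unit vector $\bm v$ orthogonal to $\bm m$ and to all $\bm a_k$ with $k\ne i,j$, and receive $y$\;
Name the two endpoints so that $y(\bm a_i\cdot\bm v)>0$, and replace $\bm a_j$ by $\bm m$\;
}
\Return $\frac1n\sum_{k=1}^n\bm a_k$
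\caption{Version Space Minimizer}
\end{algorithm}
\medskip

The vertices start as a basis of $\mathbb{R}^n$, and each replacement keeps them a basis. Therefore $\bm a_i\cdot\bm v=-\bm a_j\cdot\bm v\ne0$, and the naming in line 5 is always possible. Let $S_p$ be the simplex after $p$ rounds of the loop, so that $D^{L1}\supseteq S_0\supseteq S_1\supseteq\cdots$.

\begin{remark}
The loop condition printed in \cite{Kelner} compares the diameter with a quantity that, in the proof there, is the number of rounds. We use the diameter threshold from that proof. The appendix shows that the theorem also holds if the printed quantity is used as the number of rounds.
\end{remark}

\section{LABEL BOUND ANALYSIS}

\begin{theorem}[Label Bound For Version Space Minimizer]\label{main}
Let $0<\epsilon\le1$, let the data be uniform on $D^{L2}$, and let the labels come from a homogeneous halfspace. Every run of the algorithm uses at most
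\[
n+\Bigl\lceil 7n\ln\frac{2\sqrt n}{\epsilon}\Bigr\rceil=O\bigl(n(\log n+\log 1/\epsilon)\bigr)
\]
labels. Every point of the final simplex, and in particular the output, has error less than $\epsilon$.
\end{theorem}

The case $\epsilon>1$ is trivial, since errors are at most $1$ and the loop only stops sooner. We first reduce the theorem to a bound on the diameter.

\begin{lemma}\label{inside}
Every simplex $S_p$ contains $\bm w^*$.
\end{lemma}

\begin{proof}
At the start, $\bm w^*=\sum_k|w_k^*|\,\bm a_k\in S_0$. Suppose that $\bm w^*=\sum_kc_k\bm a_k$ is a convex combination before some round. Then $0\le y(\bm w^*\cdot\bm v)=(c_i-c_j)\,y(\bm a_i\cdot\bm v)$, so $c_i\ge c_j$. Substituting $c_i\bm a_i+c_j\bm a_j=(c_i-c_j)\bm a_i+2c_j\bm m$ writes $\bm w^*$ as a convex combination of the new vertices.
\end{proof}

\begin{lemma}\label{angle}
Every $\bm u\in S_0$ satisfies $\err(\bm u)\le\frac{\sqrt n}{2}\|\bm u-\bm w^*\|$.
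\end{lemma}

\begin{proof}
The vectors $\bm u$ and $\bm w^*$ lie in one closed orthant, so their angle $\theta$ is at most $\pi/2$, and $\sin\theta\ge2\theta/\pi$. The distance from $\bm w^*$ to the line $\mathbb{R}\bm u$ is $\|\bm w^*\|\sin\theta$, and $\|\bm w^*\|\ge1/\sqrt n$ by Cauchy--Schwarz. Thus $\|\bm u-\bm w^*\|\ge\frac{2}{\sqrt n}\cdot\frac{\theta}{\pi}$.
\end{proof}

The next lemma replaces Kearfott's theorem.

\begin{lemma}\label{step}
Every round satisfies $\Phi(S_{p+1})\le\frac{\sqrt3}{2}\,\Phi(S_p)$.
\end{lemma}

\begin{proof}
Since $S_{p+1}\subseteq S_p$, the factor of a surviving vertex does not grow. The discarded vertex $\bm a_j$ is an endpoint of a longest edge, so its factor was exactly $d=d(S_p)$. The factor of its replacement $\bm m$ is at most $\frac{\sqrt3}{2}d$, because the parallelogram law gives, for all $\bm x\in S_p$,
\[
\|\bm x-\bm m\|^2=\tfrac12\|\bm x-\bm a_i\|^2+\tfrac12\|\bm x-\bm a_j\|^2-\tfrac14d^2\le\tfrac34d^2. \qedhere
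\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $d(S_0)\le\sqrt2$ and $\ln(2/\sqrt3)>1/7$. So \eqref{compare} and Lemma \ref{step} give
\begin{equation}\label{decay}
d(S_p)\le2\,\Phi(S_p)^{1/n}\le2\sqrt2\,\bigl(\sqrt3/2\bigr)^{p/n}\le2\sqrt2\,e^{-p/(7n)} .
\end{equation}
For $p\ge7n\ln(2\sqrt n/\epsilon)$ the right side is at most $\sqrt2\,\epsilon/\sqrt n<\frac{\pi\epsilon}{2\sqrt n}$, so the loop has stopped by then. Line 1 uses $n$ labels and each round uses one, which proves the label bound. By Lemmas \ref{inside} and \ref{angle}, every $\bm u$ in the final simplex has
\[
\err(\bm u)\le\frac{\sqrt n}{2}\cdot\frac{\pi\epsilon}{2\sqrt n}=\frac{\pi\epsilon}{4}<\epsilon. \qedhere
\]
\end{proof}

\begin{remark}
A packing argument shows that $\Omega(n\log 1/\epsilon)$ labels are necessary for $n\ge2$ and small $\epsilon$ \cite{KMT,DKM}. As noted in \cite{Kelner}, the bound is therefore nearly optimal.
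\end{remark}

\section{CONCLUSION}
The label bound for the Version Space Minimizer follows from an inequality about a single bisection. The product of the distances from the vertices to their farthest points falls by a constant factor with each label. Unlike the volume, it bounds the diameter however flat the simplex becomes.

\section{Appendix}
Neither part of this appendix is used in the proof of Theorem \ref{main}.

\subsection*{Label bound for separability with margin}
The margin bound of \cite{Kelner} also follows from \eqref{decay}. Let $\bm h=\bm w^*/\|\bm w^*\|$, and suppose that almost every labeled example satisfies $\|\bm x\|\le R$ and $y(\bm h\cdot\bm x)\ge\gamma>0$. Run the loop until $d(S)\le\gamma/(2R\sqrt n)$. By \eqref{decay}, this takes at most $\lceil7n\ln(4\sqrt{2n}\,R/\gamma)\rceil$ rounds. By Lemma \ref{inside}, the output $\bm u$ satisfies, almost surely,
\[
y(\bm u\cdot\bm x)\ge y(\bm w^*\cdot\bm x)-R\,\|\bm u-\bm w^*\|\ge\frac{\gamma}{\sqrt n}-\frac{\gamma}{2\sqrt n}>0 .
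\]
So $O(n(\log n+\log(R/\gamma)))$ labels give error zero.

\subsection*{Label bound for a fixed number of rounds}
Let $n\ge2$, and suppose that the loop is run for $p\ge n\log_{\sqrt3/2}\frac{\pi\epsilon}{2\sqrt{2n}}$ rounds, which is the exact count in \cite{Kelner}. We show that the output $\bm u$ again has error less than $\epsilon$.

Write $d=d(S_p)$, $r_k=r_k(S_p)$ and $G=\Phi(S_p)^{1/n}$. By \eqref{decay}, $G\le\frac{\pi\epsilon}{2\sqrt n}$. The inequality $(r_k-d/2)(d-r_k)\ge0$ rearranges to $r_k\le\frac{3d}{2}-\frac{d^2}{2r_k}$. Average this over $k$ and apply the AM--GM inequality to the numbers $1/r_k$. Since $\bm w^*\in S_p$, we get
\[
\|\bm u-\bm w^*\|\le\frac1n\sum_{k=1}^n r_k\le\frac{3d}{2}-\frac{d^2}{2G}
=\frac{9G}{8}-\frac{(2d-3G)^2}{8G}\le\frac{9G}{8}.
\]
Lemma \ref{angle} now gives $\err(\bm u)\le9\pi\epsilon/32<\epsilon$.

\end{document}
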